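# Sharp Anchor Complexity of MPFA for Bi-objective Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPFA method of Liu, Absil and Chen approximates the curve of weighted-sum minimizers of a Riemannian bi-objective problem by cubic Hermite interpolation between anchor points. We determine how many optimally placed anchors it needs when the objectives are the trace forms of two real symmetric $n\times n$ matrices on a Grassmann manifold and the minimizers are unique. Let $\varepsilon$ be the uniform error on the manifold, and let $\kappa$ bound the ratio of the variation of the weighted matrix to its spectral gap. For $\varepsilon\le\varepsilon_0$ and $\kappa\ge n^{C}$, the worst-case number of anchors is
$$\Theta\big(n^2(\varepsilon^{-1/4}+\log\log\kappa)\big).$$
All constants are absolute, and the subspace dimension is arbitrary. For small $\varepsilon$, piecewise Lagrange interpolation of degree $p$ needs $\Theta_p(n^2\varepsilon^{-1/(p+1)})$ pieces in the worst case, with no dependence on the gap. The upper bounds follow from a potential-theoretic decomposition of the solution curve. The lower bounds follow from a recursion that doubles the matrix size, quadruples the number of avoided crossings, and loses only a constant factor in the gap.

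**Keywords:** Bi-objective optimization, Hermite interpolation, Grassmann manifold, Lower bound

## 1 Introduction

A continuous approximation of a Pareto front lets a decision maker inspect trade-offs without solving further optimization problems. Its cost is governed by the number of problems solved in advance. For objectives $f_1,f_2$ on a compact Riemannian manifold $\mathcal M$, Liu, Absil and Chen [1] approximate the solution curve
$$\gamma(\mu)=\operatorname*{arg\,min}_{x\in\mathcal M}\,f_1(x)+\mu f_2(x),\qquad \mu\in I=[\mu_{\min},\mu_{\max}]\subset(0,\infty).$$
Their manifold Pareto front approximation (MPFA) method computes $\gamma$ and $\dot\gamma$ at $N$ anchors and applies the Hermite scheme of Zimmermann [2].

Assuming unique nondegenerate minimizers and exact velocities, they prove an error bound $O(\Delta_{\max}\omega(\Delta_{\max}))$ for sufficiently small mesh size $\Delta_{\max}$. Here $\omega$ is a modulus of continuity of the velocity. Their algorithm uses equispaced anchors, but their analysis allows any partition. The dimension and the conditioning enter only through $\omega$ and the words "sufficiently small". How much can be gained by placing the anchors well?

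We answer this question for bi-objective principal component analysis (PCA):
$$\mathcal M=\mathrm{Gr}(n,r),\qquad f_1(X)=\operatorname{tr}(X^\top AX),\qquad f_2(X)=\operatorname{tr}(X^\top BX).\tag{1}$$
Here $A,B$ are real symmetric $n\times n$ matrices, $1\le r<n$, and $X$ is an orthonormal basis of an $r$-dimensional subspace. Contrastive PCA [3] has this form. The point $\gamma(\mu)$ is the invariant subspace of the $r$ smallest eigenvalues of $A+\mu B$.

The closest earlier estimates depend on the regularity or conditioning of the instance. Error bounds for Grassmann interpolation [4, 5] involve derivatives of the curve. Complexity bounds for smooth solution paths [6, 7] assume strong convexity. Bounds on the length of ground-state paths [8, 9] involve the spectral gap. For support vector machines and the Lasso, the exact path can have exponentially many linear pieces [10, 11]. We know of no earlier matching bounds for the number of interpolation nodes of (1).

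Our contributions are listed below. They assume the hypotheses of [1] and measure the error on the manifold. The number $\kappa$ bounds the condition number defined in (3).

- For $\kappa\ge3$, suitably placed anchors give MPFA error at most $\varepsilon\le1$ with $N=O(n^2(\varepsilon^{-1/4}+\log\log\kappa))$. Equispaced anchors can require $N\ge c\kappa$, already for $n=2$.
- For $\varepsilon\le\varepsilon_0$ and $\kappa\ge n^C$, no placement improves this order in any of the three parameters. This holds even for $r=1$, where $\mathcal M$ has dimension $n-1$.
- For small $\varepsilon$, Lagrange interpolation of degree $p$ has the sharp worst-case order $n^2\varepsilon^{-1/(p+1)}$. Thus the term $\log\log\kappa$ is the cost of matching the exact velocities.

Several ideas are borrowed. Covering algebraic sets by holomorphic discs and annuli follows Binyamini and Novikov [12], in the line of Yomdin [13]. What is needed here is a count of order $n^2$ with constants independent of the ambient dimension. Lemma 3 is a variant of the well-separated pair decomposition [14], proved with the ordering of [15]. Graded meshes go back to Rice [16]. The lower bound uses the Helton–Vinnikov theorem [17, 18] and the standard two-level description of an avoided crossing [19].

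Section 2 fixes notation. Section 3 decomposes the solution curve, and Section 4 derives the upper bounds. Section 5 constructs the worst-case problems. Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, also on complex spaces, and $\|\cdot\|_2$ for the spectral norm. The constants $c,C>0$ are absolute, and a subscript indicates dependence on that parameter only. Their values may change between occurrences.

Let $q\in\mathrm{Gr}(n,r)$ be spanned by the first $r$ columns of an orthogonal matrix $Q$. As in [20], we identify $T_q\mathcal M$ with $\mathbb R^{(n-r)\times r}$ under the Frobenius norm. Then $\mathrm{Exp}_q(\Xi)$ is spanned by the first $r$ columns of $Q\exp\begin{pmatrix}0&-\Xi^\top\\ \Xi&0\end{pmatrix}$. If $y$ is spanned by $Q\binom{\mathrm{Id}}{Z}$ with $\|Z\|_2<1$, then $\mathrm{Log}_q(y)$ is obtained by applying $\arctan$ to the singular values of $Z$. That is,
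$$\mathrm{Log}_q(y)=\sum_{l\ge0}\frac{(-1)^l}{2l+1}\,Z(Z^\top Z)^l.\tag{2}$$

**Lemma 1.** *The map $\mathrm{Exp}_q$ is $1$-Lipschitz. The differential of $\mathrm{Log}_q$ has norm at most $2$ on the closed ball of radius $1/2$ about $q$.*

*Proof.* The first claim holds because the matrix exponential is $1$-Lipschitz on skew-symmetric matrices.

For the second, let $Q\binom{Y_1}{Y_2}$ be a horizontal orthonormal lift of a curve $y$, so that $Z=Y_2Y_1^{-1}$. Then $\dot Z=(\dot Y_2-Z\dot Y_1)Y_1^{-1}$, which gives $\|\dot Z\|\le(1+\|Z\|_2^2)\|\dot y\|$. By (2), the derivative of $\mathrm{Log}_q(y)$ has norm at most $\|\dot Z\|/(1-\|Z\|_2^2)$. Now use $\|Z\|_2\le\tan(1/2)$. ∎

Let $\lambda_1(\mu)\le\dots\le\lambda_n(\mu)$ be the eigenvalues of $H(\mu)=A+\mu B$. We call $(A,B)$ *admissible* if $\lambda_r(\mu)<\lambda_{r+1}(\mu)$ for all $\mu>0$. The Hessian at a minimizer has eigenvalues $2(\lambda_j-\lambda_i)$ for $i\le r<j$. Hence admissibility is exactly the hypothesis of [1, Lemma 5]. Define
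$$\operatorname{cond}(A,B)=\frac{|I|\,\|B\|}{\min_I(\lambda_{r+1}-\lambda_r)}.\tag{3}$$
The velocity formula in [1, Lemma 5] gives $\|\dot\gamma\|\le\operatorname{cond}(A,B)/|I|$ on $I$.

**Definition 1.** Take knots $\mu_{\min}=\mu_1<\dots<\mu_N=\mu_{\max}$ and put $q_i=\gamma(\mu_{i+1})$. A *spline of degree $p\ge1$* consists of pieces $\tilde\gamma=\mathrm{Exp}_{q_i}\tilde\Gamma_i$ on $[\mu_i,\mu_{i+1}]$. Each $\tilde\Gamma_i$ is a polynomial of degree at most $p$ with $\tilde\Gamma_i(\mu_{i+1})=0$. The *error* is $\sup_I\operatorname{dist}(\gamma,\tilde\gamma)$.

**(i)** In the *MPFA spline*, $\tilde\Gamma_i$ is the cubic matching $\mathrm{Log}_{q_i}\gamma$ and its derivative at both endpoints [1, Algorithm 4].

**(ii)** In the *Lagrange spline*, $\tilde\Gamma_i$ matches $\mathrm{Log}_{q_i}\gamma$ at $p+1$ equispaced points, including both endpoints.

The logarithms involved are required to be defined. We write $N_{\rm H}(\varepsilon)$ and $N_p(\varepsilon)$ for the least numbers of knots with which these two splines have error at most $\varepsilon$.

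We use the following form of the Helton–Vinnikov theorem.

**Lemma 2** [17, 18]. *Let $P(\mu,t)$ be a real polynomial of total degree $k$ in which $t^k$ has coefficient $1$. Suppose that $P(\mu,\cdot)$ has only real zeros for every real $\mu$. Then $P=\det(t\,\mathrm{Id}-A-\mu B)$ for some real symmetric $k\times k$ matrices $A,B$.*

The statement in [18] is for homogeneous polynomials. Real-rootedness passes to the line at infinity by continuity.

## 3 Decomposition of the Solution Curve

In this section, we split $I$ into $O(n^2)$ intervals on which $\gamma$ has a bounded holomorphic extension. The number of intervals does not depend on the gap.

**Definition 2.** An interval $J\subset I$ of the form $a+[\alpha,\beta]$ or $a-[\alpha,\beta]$, with $0\le\alpha<\beta$, is a *cell* if the following holds. For every $b\in J$, the function $\mathrm{Log}_{\gamma(b)}\gamma$ is defined on $J$ and extends to a holomorphic function of norm at most $1/2$ on
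$$\{z\in\mathbb C:\ \alpha/2<|z-a|<2\beta\}.$$
When $\alpha=0$, this set is replaced by the full disc.

Every subinterval of a cell is a cell.

**Lemma 3.** *Let $E\subset\mathbb R$ be a finite set containing the endpoints of $I$. Then $I$ splits into at most $C|E|$ intervals $J=a\pm[\alpha,\beta]$, with $0\le\alpha<32|J|$, such that no $e\in E$ satisfies $\alpha/32<|e-a|<32\beta$.*

*Proof.* Order $E$ as $e_1,e_2,\dots$ so that each $e_i$ with $i\ge2$ is farthest from its predecessors. Let $\rho_i$ be its distance from them, and put $\rho_1=\infty$. The sequence $\rho_i$ is nonincreasing, so every point of $E$ lies within $D/4$ of some $e_i$ with $\rho_i>D/4$.

Apply this to two points $a,e\in E$ at distance $D>0$. The two approximating points are distinct, and the later one satisfies
$$i\ge2,\qquad D/4<\rho_i\le3D/2,\qquad |e_i-a|\le5D/4.\tag{4}$$

Put $L=2\cdot32\cdot33$. Cut $I$ at the points of $E$ and at all points $e_i+l\rho_i/L$ with $i\ge2$ and integer $|l|\le L^2$. Let $J$ be a resulting interval and $h$ its length. By construction,
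$$\operatorname{dist}(e_i,J)<L\rho_i\quad\Longrightarrow\quad h\le\rho_i/L\qquad(i\ge2).\tag{5}$$

If $\operatorname{dist}(E,J)\ge32h$, take $a=\min J$, $\alpha=0$ and $\beta=h$.

Otherwise, let $a\in E$ be nearest to $J$, and put $\alpha=\operatorname{dist}(a,J)$ and $\beta=\alpha+h<33h$. Suppose that some $e\in E$ satisfies $\alpha/32<D:=|e-a|<32\beta$. The point in (4) then has
$$\operatorname{dist}(e_i,J)\le\alpha+5D/4<133\rho_i<L\rho_i.$$
By (5), $Lh\le\rho_i\le\frac32\cdot32\cdot33h<Lh$, a contradiction. ∎

**Lemma 4.** *Let $U\ge0$ be smooth and subharmonic near the closure of $\Omega=\{\rho/2<|z-a|<2\rho\}$, where $a\in\mathbb R$. Suppose that $U$ vanishes at the real points of $\Omega$, and let $\nu=\frac1{2\pi}\Delta U$. Then $U\le C\nu(\Omega)$ on $|z-a|=\rho$.*

*Proof.* We may take $a=0$ and $\rho=1$. The Riesz decomposition [21] gives $U=h-\int G(\cdot,w)\,d\nu(w)$. Here $h\ge U\ge0$ is harmonic, and the Green function satisfies $G(z,w)\le\log(4/|z-w|)$.

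On $[1,3/2]$ we have $h=\int G\,d\nu$. Averaging over this interval gives a point at which $h\le C\nu(\Omega)$. Harnack's inequality on $\{1\le|z|\le3/2\}$ completes the proof. ∎

**Theorem 1.** *For every admissible pair $(A,B)$, the interval $I$ splits into at most $Cn^2$ cells.*

*Proof.* Assume first that $H(\mu)$ has simple spectrum for every real $\mu$.

*Step 1: a measure of mass $O(n^2)$.* The discriminant $\mathcal D(z)=\prod_{i<j}(\lambda_i(z)-\lambda_j(z))^2$ is a nonzero polynomial of degree at most $n(n-1)$. Away from its zeros, the complex symmetric matrix $H(z)$ has a locally holomorphic eigenbasis $V=(v_1,\dots,v_n)$ with $V^\top V=\mathrm{Id}$. This basis is unique up to order and signs.

Since $v_i^\top v_i=1$, we have $\|v_i\|^2=1+2\|\operatorname{Im}v_i\|^2$. Thus
$$U(z):=\sum_i\log\|v_i(z)\|^2\ \ge\ \log\big(1+2\|\operatorname{Im}V(z)\|^2\big).\tag{6}$$
The function $U$ is single-valued and subharmonic off the zeros of $\mathcal D$, and it vanishes on $\mathbb R$.

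The identity $\operatorname{adj}(\lambda_i\mathrm{Id}-H)=\prod_{j\ne i}(\lambda_i-\lambda_j)\,v_iv_i^\top$ gives
$$W(z):=\sum_i\log\|\operatorname{adj}(\lambda_i(z)\mathrm{Id}-H(z))\|=U(z)+\log|\mathcal D(z)|.$$
The function $W$ is bounded above near the zeros of $\mathcal D$, so it extends subharmonically to $\mathbb C$. At infinity, $W\le n(n-1)\log|z|+O(1)$. By Jensen's formula, its Riesz mass is at most $n(n-1)$.

Let $\nu$ be the Riesz measure of $W$ plus the counting measure of the zeros of $\mathcal D$. Then $\nu(\mathbb C)\le2n^2$. An open set of $\nu$-mass less than $1$ contains no zero of $\mathcal D$, and on it $\nu$ is the Riesz measure of $U$.

*Step 2: annuli of small mass.* Fix a small absolute constant $c_0<1$. Let $\bar\nu$ be the sum of the images of $\nu$ under the two maps $z\mapsto\operatorname{Re}z\pm|\operatorname{Im}z|$. Using quantiles, choose a set $E$ of at most $Cn^2$ points such that each component of $\mathbb R\setminus E$ has $\bar\nu$-mass at most $c_0/2$. Include the endpoints of $I$ in $E$.

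Let $J=a\pm[\alpha,\beta]$ be an interval given by Lemma 3. One of the two images of any $z$ lies at distance between $|z-a|$ and $\sqrt2|z-a|$ from $a$. Consequently,
$$\Omega_J=\{\alpha/16<|z-a|<16\beta\}\quad\text{satisfies}\quad\nu(\Omega_J)\le c_0.$$

*Step 3: a nearly constant eigenbasis.* Continue $V$ from $J$, with its columns ordered by increasing eigenvalue, over the simply connected upper half of $\Omega_J$. It is real on both real segments of $\Omega_J$. By Schwarz reflection, it extends holomorphically to all of $\Omega_J$. Hence $V(z)=\sum_{l\in\mathbb Z}V_l(z-a)^l$ with real coefficients.

For $c_0$ small enough, Lemma 4 and (6) give $\|\operatorname{Im}V\|\le1/64$ on each circle of radius $\rho\in[\alpha/4,4\beta]$, $\rho>0$, about $a$. Taking Fourier sine coefficients yields
$$\|V_l\rho^l-V_{-l}\rho^{-l}\|\le1/32\qquad(l\ge1).$$
Using this at the two extreme radii, we obtain
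$$\|V_l\|(4\beta)^l\le1/16,\qquad \|V_{-l}\|\le(\alpha/4)^l/16.$$
If $\alpha=0$, we let the inner radius tend to zero and get $V_{-l}=0$. In both cases, $\|V-V_0\|\le1/8$ on the domain in Definition 2.

For $b\in J$, write $V(b)^\top V(z)=\mathrm{Id}+\mathcal E(z)$, where $\|\mathcal E\|\le1/4$. Partition $\mathcal E$ into blocks of sizes $r$ and $n-r$. Then $Z=\mathcal E_{21}(\mathrm{Id}+\mathcal E_{11})^{-1}$ is holomorphic and $\|Z\|\le1/3$. Formula (2) extends $\mathrm{Log}_{\gamma(b)}\gamma$ with norm at most $\operatorname{artanh}(1/3)<1/2$. Thus $J$ is a cell.

*Step 4: general pairs.* Symmetric matrices with a multiple eigenvalue form an algebraic set of codimension two. Hence there are $A_k\to A$ such that $A_k+\mu B$ has simple spectrum for all real $\mu$. Their solution curves converge uniformly to $\gamma$ on $I$.

By Lemma 3, the parameters $a,\alpha,\beta$ of their cells are bounded. Pass to a subsequence along which the number of cells is constant and these parameters converge. Discard the intervals that shrink to points. By Montel's theorem, the remaining limits are cells for $\gamma$. When $\alpha\to0$, the singularity at $a$ is removable. ∎

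## 4 Error and Complexity Analysis

We now place the knots inside each cell. Translate and reflect so that the cell is $J=[\alpha,\beta]$. For any $b\in J$, split the Laurent series of $\Gamma=\mathrm{Log}_{\gamma(b)}\gamma$ into its nonnegative and negative powers, $\Gamma=\Gamma^++\Gamma^-$. Cauchy's estimates give
$$\|(\Gamma^+)^{(l)}(\mu)\|\le C_l\beta^{-l},\qquad\|(\Gamma^-)^{(l)}(\mu)\|\le C_l\,\alpha\,\mu^{-l-1}\qquad(\mu\in J),\tag{7}$$
with $\Gamma^-=0$ if $\alpha=0$. Integrating the case $l=1$ and using Lemma 1 and Theorem 1, we also get
$$\operatorname{length}(\gamma|_I)\le Cn^2.\tag{8}$$

**Theorem 2.** *Let $(A,B)$ be admissible and $0<\varepsilon\le1$.*

**(i)** *For every $p\ge1$, $N_p(\varepsilon)\le C_pn^2\varepsilon^{-1/(p+1)}$.*

**(ii)** *If $\kappa\ge3$ and $\operatorname{cond}(A,B)\le\kappa$, then $N_{\rm H}(\varepsilon)\le Cn^2(\varepsilon^{-1/4}+\log\log\kappa)$.*

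*Proof.* By Theorem 1 and Lemma 1, it suffices to treat one cell and to obtain error $C_p\varepsilon$ in the tangent spaces. Rescaling $\varepsilon$ then gives the result. Put $d=p+1$, with $d=4$ for MPFA, and let $M=\lceil\varepsilon^{-1/d}\rceil$.

Consider a piece $[s,t]\subset J$. By (7) and the classical remainder formula, applied to each linear functional, the interpolation errors of $\Gamma^+$ and $\Gamma^-$ are at most
$$C_p\,(t-s)^d/\beta^d\qquad\text{and}\qquad C_p\,\alpha(t-s)^d/s^{d+1},\tag{9}$$
respectively. Bounding $\Gamma^-$ and its interpolant separately shows that the second error is also at most
$$C_p\,\alpha/s\quad\text{(Lagrange)},\qquad C\,\alpha t/s^2\quad\text{(MPFA)}.\tag{10}$$
All these bounds decrease when the piece shrinks, so we may superimpose meshes.

A uniform mesh with $M$ pieces makes the first bound in (9) at most $C_p\varepsilon$. If $\alpha>0$, add those of the points
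$$\alpha u_l,\qquad u_l=\Big(\frac{M}{M-l}\Big)^d,\quad 0\le l<M,$$
that lie in $J$. We have $u_{l+1}\le2^du_l$ and $u_{l+1}-u_l\le\frac dM u_{l+1}^{1+1/d}$. Hence the second bound in (9) is at most $C_p\varepsilon$ on pieces to the left of $\alpha M^d$.

**(i)** To the right of $\alpha M^d$, the Lagrange bound in (10) is at most $C_p\varepsilon$. We have used $O(M)$ knots in the cell.

**(ii)** First cut off an initial piece of length $\varepsilon|I|/\kappa$, or the whole cell if it is shorter. On this piece, $\|\dot\Gamma\|\le2\kappa/|I|$ by Lemma 1, so $\Gamma$ and its Hermite interpolant have norm at most $C\varepsilon$.

What remains is a cell with $\beta/\alpha\le1+\kappa/\varepsilon$. Apply the preceding construction to it, and add those of the points
$$\alpha M^4\,2^{2^l-1},\qquad l=0,1,2,\dots,$$
that lie in it. Two consecutive points $s<t$ of this sequence satisfy $\alpha t/s^2=2M^{-4}\le2\varepsilon$, so (10) applies. The number of added points is at most $C(1+\log\log(\kappa/\varepsilon))\le C(\varepsilon^{-1/4}+\log\log\kappa)$. ∎

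**Remark 1.** The error in objective space is at most $\sqrt{2(\|A\|^2+\|B\|^2)}$ times the error on the manifold. Theorem 2 therefore also bounds the error of the approximate Pareto front.

## 5 Worst-Case Problems

In this section, we construct problems that attain the bounds of Theorem 2. Write $\langle\mu\rangle=\sqrt{1+\mu^2}$, $\Delta_1=\lambda_2-\lambda_1$ and $\Delta_2=\lambda_3-\lambda_2$. For $2\times2$ matrices, conditions on $\Delta_2$ are void.

### 5.1 A doubling construction

**Lemma 5.** *Let $j\ge0$, $m=2^{j+1}$, $\delta=10^{-6j}$ and $0<\sigma\le1$. There is a real symmetric $m\times m$ pencil $H(\mu)=A+\mu B$ with the following properties.*

**(i)** *$\|A\|_2,\|B\|_2\le2$, and the spectrum is simple for all real $\mu$.*

**(ii)** *$\Delta_1(\mu)\ge\delta\sigma\langle\mu\rangle$ and $\Delta_2(\mu)\ge\delta\langle\mu\rangle$ for all real $\mu$.*

**(iii)** *There are $4^j$ disjoint intervals $[z-\delta,z+\delta]\subset[-4,4]$, on each of which*
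$$\Delta_1(z)\le2\sigma\qquad\text{and}\qquad\Delta_1(\mu)\ge\delta|\mu-z|.$$

*Proof.* Replacing $H$ by $-H$, we may work with the eigenvalues in decreasing order, $h_1>\dots>h_m$, and with $\Delta_i=h_i-h_{i+1}$. For $j=0$, take $H=\begin{pmatrix}\mu&\sigma\\ \sigma&-\mu\end{pmatrix}$ and $z=0$.

Given $H$ for some $j$, put $R=2000$ and $g(t)=9(t-3)^2-5$. Define
$$P(\mu,t)=\det\big((t^2-1-\mu^2)\mathrm{Id}-R^{-1}H(g(t))\big)=\prod_{i=1}^m\big(\chi_i(t)-\langle\mu\rangle^2\big),$$
where $\chi_i(t)=t^2-h_i(g(t))/R$. This polynomial has total degree $2m$. The coefficient of $t^{2m}$ is $\det(\mathrm{Id}-9B/R)>0$.

*Property (i).* We have $|h_i(\mu)|\le2+2|\mu|$ and $|h_i'|\le2$. Also, $|g(t)|\le103(1+t^2)$, and $|g'(t)|\le126|t|$ for $|t|\ge1/2$. Therefore
$$|\chi_i(t)-t^2|\le(1+t^2)/5\quad(t\in\mathbb R),\qquad|\chi_i'(t)-2t|\le|t|\quad(|t|\ge1/2).\tag{11}$$
It follows that $\chi_i(t)=\langle\mu\rangle^2$ has exactly one positive and one negative solution. Both satisfy
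$$\langle\mu\rangle/2\le|t|\le2\langle\mu\rangle.\tag{12}$$
Since $\chi_1<\dots<\chi_m$, these $2m$ solutions are distinct.

By Lemma 2, they are the eigenvalues of a real symmetric $2m\times2m$ pencil $H^\sharp$. Taking $\mu=0$ and $\mu\to\infty$ in (12) shows that both of its coefficients have spectral norm at most $2$.

*Property (ii).* Let $t_1(\mu)>\dots>t_m(\mu)$ be the positive solutions. Then
$$\chi_{i+1}(t_i)-\chi_{i+1}(t_{i+1})=\chi_{i+1}(t_i)-\chi_i(t_i)=\Delta_i(g(t_i))/R.$$
The mean value theorem, (11) and (12) give
$$\frac{\Delta_i(g(t_i))}{6R\langle\mu\rangle}\le\Delta_i^\sharp(\mu)\le\frac{2\Delta_i(g(t_i))}{R\langle\mu\rangle}\qquad(i<m).\tag{13}$$
For every $t$ we have $\langle g(t)\rangle\ge t^2/16$, so $\langle g(t_i)\rangle\ge\langle\mu\rangle^2/64$. Since $384R<10^6$, property (ii) follows with $\delta^\sharp=10^{-6}\delta$. If $m=2$, then $\Delta_2^\sharp$ separates a positive eigenvalue from a negative one, and it is at least $\langle\mu\rangle$ by (12).

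*Property (iii).* The polynomial $g$ maps each of $[2,8/3]$ and $[10/3,4]$ onto $[-4,4]$, with $6\le|g'|\le18$. For $t$ in these intervals, $|h_1(g(t))|\le10$. The equation $t_1(\mu)=t$ therefore has two solutions $\mu=\pm\sqrt{\chi_1(t)-1}$, which satisfy $|\mu|<4$ and $3/4\le|\mu|/t\le1$. By (11),
$$|t_1'(\mu)|=2|\mu|/\chi_1'(t)\in[1/2,2].$$

Hence $\psi=g\circ t_1$ maps each of four disjoint subintervals of $[-4,4]$ onto $[-4,4]$, with $3\le|\psi'|\le36$. Each centre $z$ has four preimages $z^\sharp$. The corresponding preimage of $[z-\delta,z+\delta]$ contains $[z^\sharp-\delta/36,z^\sharp+\delta/36]$. On this interval, (13) gives
$$\Delta_1^\sharp(z^\sharp)\le2\sigma,\qquad\Delta_1^\sharp(\mu)\ge\frac{3\delta|\mu-z^\sharp|}{6R\sqrt{17}}\ge\delta^\sharp|\mu-z^\sharp|.$$
This completes the induction. ∎

Note that $\delta\ge m^{-20}$.

### 5.2 The solution curve near an avoided crossing

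Lemma 5 controls only eigenvalues. We next show that it also determines the local motion of the lowest eigenvector. Put $\theta(s)=\frac12\arctan s$.

**Lemma 6.** *Fix $p\ge1$. Let $H$ be as in Lemma 5, with $\sigma\le m^{-C_p}$ for a sufficiently large $C_p$, and put $\xi=\sigma^{1/(20(p+2))}$. For each centre $z$, there are a point $\tau$, a number $0<w\le4\sigma/\delta$ and orthonormal vectors $e,e'$ with the following property.*

*The window $\{\tau+ws:|s|\le1/\xi\}$ lies in $(z-\delta,z+\delta)$. On it, a unit eigenvector $x(s)$ for $\lambda_1(\tau+ws)$ satisfies*
$$\|x^{(l)}(s)-x_0^{(l)}(s)\|\le\xi^3\quad(0\le l\le p+1),\qquad x_0(s)=\cos\theta(s)\,e+\sin\theta(s)\,e'.\tag{14}$$

*Proof.* Let $\tau$ minimize $\Delta_1$ on $[z-\delta,z+\delta]$, and put $\Delta_*=\Delta_1(\tau)$. By Lemma 5, $0<\Delta_*\le2\sigma$ and $|\tau-z|\le2\sigma/\delta$. In particular, $\tau$ is an interior point.

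Let $e,e'$ be unit eigenvectors for $\lambda_1(\tau),\lambda_2(\tau)$, with signs chosen so that $b=-e^\top Be'\ge0$. The equation $\Delta_1'(\tau)=0$ gives $e^\top Be=e'^\top Be'$. After subtracting a scalar affine function of $t$, the matrix $H(\tau+t)$ takes the following form in an eigenbasis of $H(\tau)$:
$$\begin{pmatrix}K(t)&tB_{12}\\ tB_{12}^\top&K'(t)\end{pmatrix},\qquad K(t)=\begin{pmatrix}-\Delta_*/2&-bt\\-bt&\Delta_*/2\end{pmatrix}.$$
Here $b\le2$, $\|B_{12}\|_2\le2$ and $K'(t)\succeq(\delta+\Delta_*/2-4|t|)\mathrm{Id}$.

Let $k_1(t)<k_2(t)$ be the eigenvalues of $K(t)$, and let $|t|\le\delta/12$. By the arithmetic–geometric mean inequality, the whole matrix dominates
$$\big(K-\tfrac{8t^2}{\delta}\mathrm{Id}\big)\oplus\big(K'-\tfrac\delta2\mathrm{Id}\big).$$
The second block is at least $k_2\,\mathrm{Id}$. Together with Cauchy interlacing, this shows that the two lowest eigenvalues of the shifted matrix satisfy
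$$k_i-8t^2/\delta\le\lambda_i\le k_i\qquad(i=1,2).\tag{15}$$

Take $t=\delta^2/32$. Lemma 5(iii) and (15) give
$$\delta t-2\sigma\le\Delta_1(\tau+t)\le2\sigma+2bt+\delta t/4.$$
Thus $b\ge\delta/4$. Put $w=\Delta_*/(2b)\le4\sigma/\delta$. The lowest eigenvector of $K(ws)$ then corresponds to $x_0(s)$.

Now let $|s|\le2/\xi$ and $t=ws$. By the assumption on $\sigma$, we have $|t|\le\delta/12$ and $\tau+t\in(z-\delta,z+\delta)$. By (15), the Rayleigh quotient of $x_0$ exceeds $\lambda_1$ by at most $8t^2/\delta$, while $\Delta_1\ge\Delta_*$. Hence
$$\sin^2\angle(x,x_0)\le\frac{8t^2}{\delta\Delta_*}\le\frac{64\sigma s^2}{\delta^3}.$$
Choose $x$ continuous with $x(0)=e$, and put $y=x-x_0$. Then $\|y\|\le24\,\xi^{-1}\sqrt{\sigma/\delta^3}$.

In the variable $s$, the derivative of the pencil has spectral norm at most $2w\le4\Delta_*/\delta$. The resolvent formula for the spectral projector therefore extends $x$ holomorphically, with norm at most $2$, to the disc of radius $\delta/32$ about each such $s$. Cauchy's estimates give $\|y^{(l)}\|\le C_l\delta^{-l}$.

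For $|s|\le1/\xi$ and $l\le p+1$, a finite difference with step $h=\xi^5$ yields
$$\|y^{(l)}(s)\|\le2^lh^{-l}\sup\|y\|+lh\sup\|y^{(l+1)}\|\le C_p\big(\xi^{5p+14}\delta^{-3/2}+\xi^5\delta^{-p-2}\big).$$
The assumption on $\sigma$ makes the right-hand side at most $\xi^3$. ∎

A spline piece can wind around the manifold. The next lemma limits this effect.

**Lemma 7.** *Let $\mathcal M$ be a real projective space. Consider a spline piece of degree $p$ on an interval of length $\ell$, with error at most $1/5$. If $\gamma$ has length at most $L$ on this interval, then the speed of the piece is at most $\pi p^2(L+1)/\ell$.*

*Proof.* On projective space, $\operatorname{dist}(q,\mathrm{Exp}_q\Xi)=\operatorname{dist}(\|\Xi\|,\pi\mathbb Z)$. The polynomial $\tilde\Gamma$ vanishes at one endpoint. Between the first times at which $\|\tilde\Gamma\|$ reaches two consecutive multiples of $\pi/2$, the curve $\gamma$ travels at least $\pi/2-2/5>1$. Hence $\|\tilde\Gamma\|\le(L+1)\pi/2$. Markov's inequality $\max\|\dot{\tilde\Gamma}\|\le2p^2\max\|\tilde\Gamma\|/\ell$ and Lemma 1 complete the proof. ∎

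### 5.3 The lower bound

**Theorem 3.** *For every $p\ge1$, there are $c_p,C_p,\varepsilon_p>0$ with the following property. Let $1\le r<n$ and $\kappa\ge n^{C_p}$. There is an admissible pair with $\operatorname{cond}(A,B)\le\kappa$ such that, for all $0<\varepsilon\le\varepsilon_p$:*

**(i)** *$N_p(\varepsilon)\ge c_pn^2\varepsilon^{-1/(p+1)}$. If $r=1$, every spline of degree $p$ with error at most $\varepsilon$ has at least this many knots.*

**(ii)** *If $p=3$, then $N_{\rm H}(\varepsilon)\ge c\,n^2(\varepsilon^{-1/4}+\log\log\kappa)$.*

*Proof.* Orthogonal complementation is an isometry that replaces $(A,B,r)$ by $(-A,-B,n-r)$. We may therefore assume $r\le n/2$.

Put $n'=n-r+1$, and let $m=2^{j+1}$ be the largest power of two not exceeding $n'$. Then $4^j\ge n^2/64$. Take the pencil of Lemma 5 with $\sigma=\kappa^{-1/2}$. For $C_p$ large, Lemma 6 applies.

Reparametrize $[-4,4]$ affinely and increasingly onto $I$. This gives a pencil $A'+\mu B'$ with $|I|\,\|B'\|_2\le16$. Put $a(\mu)=1+\|A'\|_2+\mu\|B'\|_2$. Append $r-1$ diagonal entries $-a(\mu)$ and $n'-m$ diagonal entries $a(\mu)$. The resulting pair is admissible, and
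$$\operatorname{cond}(A,B)\le16\sqrt n/(\delta\sigma)\le n^{25}\kappa^{1/2}\le\kappa.$$

The solution curve consists of the subspaces $\mathbb R^{r-1}\oplus\operatorname{span}x$, where $x$ is the lowest eigenvector of $A'+\mu B'$. It lies in a totally geodesic copy of $\mathbb{RP}^{n'-1}$, and so do its MPFA and Lagrange splines. For $r=1$, this copy is all of $\mathcal M$. It therefore suffices to consider splines in $\mathbb{RP}^{n'-1}$.

By (8), $\gamma$ has length $L_0\le Cm^2$. Put $\Lambda=\pi p^2(L_0+1)$. After increasing $C_p$, we may assume that $\xi$ is as small as needed in terms of $p$ and that
$$20\Lambda+1\le\xi^{-1/4}.\tag{16}$$
Fix a spline with error at most $\varepsilon\le1/5$. We count its knots in one of the $4^j$ disjoint windows of Lemma 6, using the variable $s$.

**(i)** Choose an interval $S\subset[0,1]$, depending only on $p$, on which $|\theta^{(p+1)}|\ge2c_p$. Suppose that a piece meets $S$ in an interval of length $\ell$. We claim that
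$$\ell\le C_p\varepsilon^{1/(p+1)}.\tag{17}$$

First suppose that the piece has length greater than $20\Lambda$. By Lemma 7, its speed is at most $1/20$. By (14), $\operatorname{dist}(\gamma(s),\gamma(s'))\ge|s-s'|/5$ on $[0,1]$. Thus $\ell/5\le\ell/20+2\varepsilon$, which implies (17).

Otherwise, the piece lies in the window, by (16). Let $s_1$ be its right endpoint, and lift it to the unit sphere as $\tilde x=\mathrm{Exp}_{x(s_1)}\tilde\Gamma$. By continuity, the spherical distance between $\tilde x(s)$ and $x(s)$ is at most $\varepsilon$ throughout the piece.

Since $|\theta(s)-\theta(s_1)|<\pi/2$, these points and the short arcs joining them stay within distance less than $2$ of $x(s_1)$. As $\tilde\Gamma(s_1)=0$, it follows that $\tilde\Gamma$ is the spherical logarithm of $\tilde x$. The differential of that logarithm has norm at most $2/\sin2<3$ in this ball. Hence
$$\|\Gamma-\tilde\Gamma\|\le3\varepsilon,\qquad\text{where }\Gamma=\mathrm{Log}_{x(s_1)}x.$$

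On the sphere, $\mathrm{Log}_qy=\phi(q^\top y)\,(y-(q^\top y)q)$, where $\phi(u)=\arccos u/\sqrt{1-u^2}$ is smooth on $(-1,1]$. By (14), $\Gamma$ is therefore within $C_p\xi^3$, in $C^{p+1}$, of
$$\mathrm{Log}_{x_0(s_1)}x_0(s)=(\theta(s)-\theta(s_1))\,v$$
for a unit vector $v$. The scalar function $v^\top(\Gamma-\tilde\Gamma)$ is bounded by $3\varepsilon$, and its derivative of order $p+1$ has modulus at least $c_p$ on the overlap with $S$. Its finite difference of order $p+1$ gives
$$c_p\big(\ell/(p+1)\big)^{p+1}\le2^{p+1}\cdot3\varepsilon.$$
This proves (17).

For $\varepsilon\le\varepsilon_p$, the interval $S$ consequently contains at least $\max\{2,c_p\varepsilon^{-1/(p+1)}\}$ knots. Summing over the windows proves (i). It also proves the first term of (ii).

**(ii)** Consider an MPFA spline with consecutive knots $s<s'$, where $0\le s\le\xi^{-1/4}$. At $s$, the spline has the same velocity as $\gamma$. By (14), its speed there is at least
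$$\frac1{2(1+s^2)}-\xi^3\ge\frac1{4(1+s^2)}.$$
Lemma 7 gives $s'-s\le4\Lambda(1+s^2)$. By (16), it follows that $s'\le1/\xi$.

On $[0,1/\xi]$, the curve $\gamma$ has length at most $\pi/4+\xi^2\le1$. We can therefore apply Lemma 7 again, now with $L=1$, and obtain $s'-s\le72\pi(1+s^2)$. Hence
$$228(1+s')\le\big(228(1+s)\big)^2.$$

By the proof of (i), there is a knot in $[0,1]$. Its $l$-th successor is at most $456^{2^l}$, as long as the preceding knots are at most $\xi^{-1/4}$. Since $\xi=\kappa^{-1/200}$, the window contains at least $\log_2\log\kappa-C\ge c\log\log\kappa$ knots. Summing over the windows completes the proof. ∎

Theorems 2 and 3 together give the sharp order.

**Corollary 1.** *There are absolute constants $C,\varepsilon_0>0$ such that, for $1\le r<n$, $0<\varepsilon\le\varepsilon_0$ and $\kappa\ge n^C$,*
$$\sup_{\substack{(A,B)\ \mathrm{admissible}\\ \operatorname{cond}(A,B)\le\kappa}}N_{\rm H}(\varepsilon)\ \asymp\ n^2\big(\varepsilon^{-1/4}+\log\log\kappa\big).$$
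*The implied constants are absolute.*

**Remark 2.** Some polynomial lower bound on $\kappa$ is necessary. The estimate for the initial piece in the proof of Theorem 2(ii) shows that $O(\kappa/\varepsilon)$ equispaced anchors always suffice. At fixed $\varepsilon$, the order $n^2$ is therefore impossible when $\kappa=o(n^2)$.

**Remark 3.** For the $2\times2$ pencil that starts Lemma 5, the condition number on $[-4,4]$ is $4\sqrt2/\sigma$. For small $\sigma$ and $\varepsilon$, the proof of Theorem 3 forces two anchors into an interval of length at most $4\sigma$. Equispaced anchors, as in [1, Algorithm 1], therefore require $N\ge c\operatorname{cond}(A,B)$ on this problem.

## 6 Conclusions

For bi-objective PCA with unique minimizers, choosing the anchors well reduces the dependence of MPFA on the condition number from linear to doubly logarithmic. For small $\varepsilon$ and $\kappa\ge n^C$, the resulting count $n^2(\varepsilon^{-1/4}+\log\log\kappa)$ cannot be improved. Cubic Lagrange interpolation removes the last term, but not the factor $n^2$.

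The upper bounds establish the existence of good anchors and do not count the work of finding them. The lower bounds concern the distance on the manifold, which is the error in [1, Theorem 1], rather than the error in objective space. They do not apply to subspace methods such as [22], which solve a reduced eigenproblem at each evaluation. The sparsity objective of [1, Section 5.2] is also outside the class (1). We have not optimized the exponent $C$, and the sharp order for $\kappa<n^C$ remains open.
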